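# Bounding and Accelerating Real-Data Correction in Reflow Methods

Claude

*Autonomous unpublished manuscript*

Reflow straightens a generative flow by retraining it on pairs built from its own map, and real images are mixed in to keep errors from piling up. We bound how much protection those images can give. We work at the population level and allow a worst-case learning error $\varepsilon$ per round. We consider all *calibrated* pairing rules, whose pairs would have the correct marginals if the current model were correct. Let $p$ be the real fraction, and suppose that in every round one Euler step stays within $\kappa$ of the ODE on average. For unrestricted velocity fields and bounded, nonconstant data in any dimension, the Wasserstein error can be driven to order $\min\{1,\varepsilon/r\}$, where $r=\sqrt{2p(1-p)\kappa}+p\kappa$. Error plus $\kappa$ is therefore $\Omega(\varepsilon^{2/3})$, and $\Omega(\varepsilon^{1/2})$ if every pair is real. For linear flows and linear rules, with errors measured in the first two moments, the optimal long-run error is $(1+o(1))\varepsilon/r$ as $\kappa/p$ and $\varepsilon/r$ tend to zero. For $p<1$ it is attained by shrinking the noise paired with real images and inflating the noise paired with synthetic ones. Both exponents are exact in that model, so an equal mixture beats real data alone. We prove the analogous separation for nonlinear flows on the line, with straightness measured in ranks.

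## 1. Introduction

Rectified flow generates samples by integrating a learned ODE. Reflow retrains this ODE on its own noise–image pairs until very few solver steps suffice [2]. Each round inherits the errors of the previous one, so repeated Reflow is exposed to model collapse.

Work on preventing this follows three lines. The first proves that a fixed share of real data stabilizes ordinary retraining [5–7]. The second inserts real images into Reflow by inverting them through the model, sometimes with added noise [1, 3, 4]. The third shows that alternating forward and backward training repairs the marginals of diffusion bridges [8].

Zhu et al. [1] connect the first two lines. They prove that real data keeps a recursively trained linear denoising autoencoder from degenerating, and they use this to motivate their RA, ORA and ORAS variants of Reflow. Their autoencoder has no noise–image pairs, so it does not register the constraint that the flow should stay straight. This leaves two questions:

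*How much error can real data remove from a flow that must remain nearly straight?*

*Which way of pairing the data removes the most?*

We measure straightness by the gap $\kappa$ between one Euler step and the full ODE. With real fraction $p$ and $q=1-p$, our answers are governed by

$$r(p,\kappa)=\sqrt{2pq\kappa}+p\kappa. \tag{1}$$

This rate vanishes as the flow straightens, however much real data is used. Its leading term is present only when real and synthetic pairs are mixed.

**Contributions.** All results concern population-level training with calibrated rules and worst-case per-round error $\varepsilon$.

- **A general lower bound.** For unrestricted flows and every bounded, nonconstant data distribution, a rule with gap at most $\kappa$ in all rounds can accumulate error of order $\min\{1,\varepsilon/r\}$ (Theorem 3.3).
- **An optimal rule for linear flows.** Among linear rules, $\varepsilon/r$ is the optimal long-run error, including the leading constant, when $\kappa/p$ and $\varepsilon/r$ are small (Theorem 4.1). The best value of error plus gap has order $\varepsilon^{2/3}$ for mixtures and $\varepsilon^{1/2}$ for real data alone.
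- **Nonlinear flows on the line.** For data and models with continuous, strictly increasing distribution functions, a mixture whose pairs move ranks by at most $\theta$ achieves the optimal order $\varepsilon/\theta$ from any initial model. Real data alone incurs at least order $\min\{1,\varepsilon/\theta^2\}$ (Theorem 4.3).

## 2. Preliminaries

**Notation.** The noise law is $\mu=\mathcal N(0,I_d)$ and the data law is $\nu$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $T_\#$ for the pushforward by $T$. The 1-Wasserstein distance is $W_1$. A *model* is a map $T_j$ with output law $\nu_j=(T_j)_\#\mu$. All laws have finite second moments unless only ranks are used.

### 2.1. Rectified Flow and Its One-Step Sampler

Given a random training pair $(Z,X)$, let $X_t=(1-t)Z+tX$. Exact training produces the field $v_t(y)=\mathbb E[X-Z\mid X_t=y]$. Let $T^+$ be the time-one map of its ODE. We assume that this ODE is well posed in the sense of [2]. By [2, Theorem 3.3],

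$$T^+(Z)\text{ has the same law as }X. \tag{2}$$

At sampling time the input has law $\mu$, which need not be the law of $Z$. The exact update therefore has output law $\nu^+=T^+_\#\mu$.

One Euler step gives the map $G(z)=z+v_0(z)=\mathbb E[X\mid Z=z]$. The *gap* of the update is

$$\mathbb E\,|T^+(Z)-G(Z)|.$$

It is zero for a straight flow. Its mean-square version is the initial velocity delta of [4].

### 2.2. Linear Rectified Flow

A linear learner fits an affine field by least squares at each time. Write $\Sigma_Z$, $\Sigma_X$ and $\Sigma_t$ for the covariances of $Z$, $X$ and $X_t$, and assume $\Sigma_t\succ0$ on $[0,1]$. The fitted field is

$$v_t(y)=\mathbb E[X-Z]+M_t(y-\mathbb EX_t),\qquad M_t=\operatorname{Cov}(X-Z,X_t)\,\Sigma_t^{-1}.$$

Since $\dot\Sigma_t=M_t\Sigma_t+\Sigma_tM_t^\top$, its flow reproduces the first two moments of $X_t$. Thus

$$T^+(z)=\mathbb EX+A^+(z-\mathbb EZ),\qquad A^+\Sigma_Z(A^+)^\top=\Sigma_X. \tag{3}$$

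The one-step map is the linear regression $G(z)=\mathbb EX+B(z-\mathbb EZ)$, where $B=\operatorname{Cov}(X,Z)\Sigma_Z^{-1}$. For linear learners we use the scale-free gap

$$\sup_{u\ne0}\ \frac{\operatorname{sd}\langle u,\,T^+(Z)-G(Z)\rangle}{\operatorname{sd}\langle u,X\rangle}, \tag{4}$$

where $\operatorname{sd}$ is the standard deviation.

## 3. Theoretical Analysis of Real-Data Correction in Reflow

### 3.1. Problem Setup: Calibrated Pairing Rules

**Definition 3.1 (Pairing rule).** Fix $p\in(0,1]$. In round $j$, a rule chooses a Markov kernel $K_j$ and a law $\Pi_j$ on pairs. Both may depend on all models so far. A training pair is drawn as follows.

1. **Real pair.** With probability $p$, draw $X\sim\nu$ and $Z\sim K_j(X,\cdot)$.
2. **Synthetic pair.** With probability $q=1-p$, draw $(Z,X)\sim\Pi_j$.

The rule is *calibrated* if replacing $\nu$ by $\nu_j$ in this recipe, with $K_j$ and $\Pi_j$ held fixed, gives a pair with marginals $\mu$ and $\nu_j$.

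RA and ORA Reflow [1] with exact inversion are calibrated, and their parameter $\lambda$ is our $q$. The following variants are also calibrated:

- inversion by a reverse SDE that preserves the model's marginals, which idealizes ORAS;
- replacing the inverted noise $\hat z$ by $\sqrt{1-\theta^2}\,\hat z+\theta\xi$ with $\xi\sim\mu$, the Gaussian counterpart of the conic perturbation in [4];
- pairing any share of the images with independent noise.

**Definition 3.2 (Run).** Fix a distance between laws. A *run of accuracy $\varepsilon>0$* is a sequence of models in which $\nu_{j+1}$ lies within $\varepsilon$ of the exact update $\nu_j^+$. Unless stated otherwise, runs start from $\nu_0=\nu$. A rule is *$\kappa$-straight* if the gap $\kappa_j$ of the exact update is at most $\kappa$ in every round of every such run.

The tolerance $\varepsilon$ stands for estimation and optimization error. In the unrestricted setting, the learner may return any output law within this tolerance.

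### 3.2. Error Accumulation under a Straightness Constraint

If all pairs use independent noise, then $\nu_j^+=p\nu+q\nu_j$. The $W_1$ error then never exceeds $\varepsilon/p$. The next theorem shows that no bound of this kind survives straightening.

**Theorem 3.3 (Lower bound for all calibrated rules).** *Let $\nu$ be supported in the unit ball around its mean, and let $\sigma^2>0$ be the largest eigenvalue of its covariance. Measure accuracy in $W_1$. Every calibrated $\kappa$-straight rule has a run of accuracy $\varepsilon$ such that*

$$W_1(\nu_j,\nu)\ \ge\ \frac12\min\left\{j\varepsilon,\ \frac{\sigma^2\varepsilon}{r(p,\kappa)},\ \sigma^2\right\}\qquad\text{for all }j\ge0.$$

Here $\varepsilon/0=\infty$. The bound holds for each such data distribution, even if the rule knows that distribution.

**Remark 3.4 (Where the two terms come from).** A mismatch between model and data only reweights the training pairs. Reweighting matters only to the extent that the new flow rewires those pairs, and the typical rewiring distance is at most $\sqrt{2\kappa}$. The part of the reweighting that depends on the image alone cancels to first order, which leaves $p\kappa$. The part that depends on whether the pair is real need not cancel. This label has standard deviation $\sqrt{pq}$, which gives $\sqrt{2pq\kappa}$.

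A one-step sampler is affected by both the error of the flow and the gap, so it is natural to add the two.

**Corollary 3.5 (A barrier for one-step generation).** *For $\nu$ as in Theorem 3.3 and any calibrated rule, let $\Delta$ be the supremum of $W_1(\nu_j,\nu)+\kappa_j$ over all rounds and all runs of accuracy $\varepsilon$. Then*

$$\Delta\ge\min\{(\sigma^2\varepsilon/4)^{2/3},\ \sigma^2/2\}.$$

*If $p=1$, then $\Delta\ge\min\{(\sigma^2\varepsilon/2)^{1/2},\ \sigma^2/2\}$.*

## 4. Attaining the Limit by Mixing Real and Synthetic Pairs

Remark 3.4 suggests displacing real and synthetic pairs in opposite directions. Where the model has too little mass, real pairs are in the majority and the regression follows them. Where it has too much, the regression follows the synthetic pairs. At a correct model the two displacements cancel. A displacement of size $\theta$ can therefore correct errors at rate $\theta$ while costing only $\theta^2$ in straightness.

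### 4.1. Counter-Scaled Pairs for Linear Flows

Let the data have mean $m$ and covariance $\Sigma$, with $\Lambda^{-1}I\preceq\Sigma\preceq\Lambda I$. Use the learner of Section 2.2 and the gap (4). Models are Gaussian, $\nu_j=\mathcal N(b_j,\Sigma_j)$, and runs start from $(b_0,\Sigma_0)=(m,\Sigma)$. The distance between moment pairs $(b,S)$ and $(b',S')$ is

$$\max\{|\Sigma^{-1/2}(b-b')|,\ \|\Sigma^{-1/2}(S-S')\Sigma^{-1/2}\|\}.$$

Let $\mathcal E_j$ be the distance from $(b_j,\Sigma_j)$ to $(m,\Sigma)$.

This learner sees only means and covariances, so we require calibration only of those. A rule is *linear* if the mean of $K_j(x,\cdot)$ is affine in $x$. Define

$$\mathcal E^*(p,\kappa,\varepsilon)=\inf_{\text{rules}}\ \sup_{\text{runs}}\ \sup_j\ \mathcal E_j,$$

where the infimum is over calibrated, linear, $\kappa$-straight rules with real fraction $p$.

**Counter-scaled Reflow.** Choose $\theta>0$ with $\theta^2\le p$. Put $\rho=\sqrt{1-\theta^2}$ and

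$$\alpha=\rho-\theta\sqrt{q/p},\qquad \beta=\rho+\theta\sqrt{p/q}.$$

For a real or synthetic image $X$, invert the model using the symmetric square root: $\hat Z=\Sigma_j^{-1/2}(X-b_j)$. Set

$$Z=\alpha\hat Z\ \text{ for real images},\qquad Z=\beta\hat Z\ \text{ for synthetic images}.$$

If $p=1$, set $Z=\rho\hat Z+\theta\xi$ with independent $\xi\sim\mu$ instead. The rule is linear. It is calibrated because $p\alpha^2+q\beta^2=1$ when $p<1$, and $\rho^2+\theta^2=1$ when $p=1$.

**Theorem 4.1 (Optimal long-run error of linear Reflow).** *There are constants $c,C>0$, depending only on $\Lambda$, with the following property. Let $r=r(p,\kappa)$. If $0<\kappa\le cp$ and $\varepsilon\le cr$, then*

$$\left|\frac{\mathcal E^*(p,\kappa,\varepsilon)}{\varepsilon/r}-1\right|\le C\left(\kappa+\frac\varepsilon r\right).$$

*Counter-scaled Reflow achieves the upper bound. The lower bound holds even if the learner's only error is the same shift of the output in every round.*

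The constants do not depend on the dimension.

**Corollary 4.2 (Synthetic pairs improve the exponent).** *In the same linear setting, for fixed $p$ and $\varepsilon\to0$,*

$$\inf_\kappa\,\{\mathcal E^*(p,\kappa,\varepsilon)+\kappa\}=(1+o(1))\cdot\begin{cases}\tfrac32\,(pq)^{-1/3}\,\varepsilon^{2/3},&0<p<1,\\[2pt] 2\,\varepsilon^{1/2},&p=1.\end{cases}$$

### 4.2. Counter-Shifted Pairs for Nonlinear Flows on the Line

We now let $d=1$ and remove the linearity restrictions. Assume that the data and all models are supported on a common open interval. Their distribution functions $F$ and $F_j$ are continuous and strictly increasing there. Accuracy is measured in the Kolmogorov distance $\|\cdot\|_\infty$.

Trajectories of a well-posed ODE on the line cannot cross. By (2), $T^+$ is then the increasing rearrangement of the law of $Z$ onto the law of $X$. We take this as the definition of the exact update here.

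Let $V\in(0,1)$ be the rank of $Z$ under $\mu$. A rule has *reach* $\theta$ if $|F_j(X)-V|\le\theta$ almost surely in every round. The square of the reach plays the role of $\kappa$. Indeed, suppose the data density is at least $c_0$ on its interval. Given $Z$, the target lies in an interval of length $2(\theta+\|F_j-F\|_\infty)/c_0$. The one-step loss $\mathbb E|X-G(Z)|^2$ is therefore at most $(\theta+\|F_j-F\|_\infty)^2/c_0^2$.

**Counter-shifted Reflow.** Take $p=1/2$ and $0<\theta\le1$. Put $\tau=\theta/3$ and $\psi(v)=\min\{v,\tau,(1-v)/2\}$. Let $U=F_j(X)$.

- For a real image, set $V=U+\tau$ if $U\le1-3\tau$. Otherwise draw $V$ uniformly from $[1-2\tau,1]$.
- For a synthetic image $X\sim\nu_j$, define $V$ by $V+\psi(V)=U$.

Away from the endpoints, real ranks move up by $\tau$ and synthetic ranks move down by $\tau$.

**Theorem 4.3 (Optimal correction on the line).** *Under the assumptions of this subsection:*

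*(a) Counter-shifted Reflow is calibrated and has reach $\theta$. From any initial model, every run of accuracy $\varepsilon$ satisfies*

$$\|F_j-F\|_\infty\le2e^{-\theta j/18}\,\|F_0-F\|_\infty+36\,\varepsilon/\theta.$$

*(b) Every calibrated rule of reach $\theta$ has a run of accuracy $\varepsilon$, starting from $F_0=F$, with*

$$\|F_j-F\|_\infty\ge\tfrac18\min\{j\varepsilon,\ \varepsilon/(8\theta),\ 1\}\qquad\text{for all }j.$$

*If $p=1$, the term $\varepsilon/(8\theta)$ can be replaced by $\varepsilon/(64\theta^2)$.*

**Takeaway.** In both models, a suitably paired mixture corrects errors quadratically faster than real data alone at the same straightness. In the linear model, equal mixing is the best fixed ratio as $\varepsilon\to0$.

## 5. Conclusion

For calibrated Reflow, the protection given by real data is limited by the rate (1), which vanishes with the gap. Opposite displacements of real and synthetic pairs attain this rate for linear flows, and attain its rank analogue on the line.

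The lower bounds concern rules that are nearly straight in every round. They do not cover schedules with occasional strongly curved rounds. They also exclude uncalibrated rules, such as replaying pairs from an earlier model or using minibatch optimal transport. We have not proved a matching upper bound in terms of $\kappa$ for unrestricted flows, and we report no experiments. Whether counter-scaling helps neural flows in high dimension remains open.

## A. Related Work

### A.1. Model Collapse with Real Data

Stability results for mixed retraining [5, 6] concern learners that fit the mixed distribution directly. The closest quantitative result is that of Khelifa et al. [7]. For diffusion models with small score errors, they show that past errors are discounted by $(1-p)^2$ per round in $\chi^2$ divergence.

Proposition 3.4 of [1] bounds the operator norm of a linear autoencoder from below when real data is appended in each round. Our results do not contradict it. They show that a guarantee depending on the real fraction alone cannot carry over to the distributional error of nearly straight, calibrated Reflow.

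### A.2. Real Data and Straightness in Rectified Flow

Inverted real pairs appear in [1, 3, 4], and noisy inversion in [1, 4]. Kholkin et al. [8] prove convergence of bidirectional bridge matching at positive noise for bounded marginals and in several Gaussian settings. They suggest it as a remedy for error accumulation in rectified flow. Wang et al. [9] show that the trajectory-matching loss does not determine the output law. Tsimpos et al. [10] show that affine interpolants with straight flows must have deterministically coupled endpoints, and inequality (6) below is a quantitative statement in that spirit. To our knowledge, no earlier work bounds the correction rate in terms of straightness, or separates mixed from purely real pairing.

### A.3. Sources of the Techniques

Treating real and generated samples oppositely is an established idea, used in drifting models [11] and in negative guidance by synthetic data [12]. Our rules use it while keeping the ordinary Reflow loss. The square-root acceleration is modeled on lifted Markov chains [13, 14], with the real or synthetic label acting as the direction variable. The change of measure followed by Cauchy–Schwarz in Appendix B.1 is the device behind the Chapman–Robbins bound [15].

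## B. Proofs and Formulations

We drop the round index when it is clear. Let $R\in\{0,1\}$ indicate a real pair, and write $Y=T^+(Z)$. The symbol $\mathbb E$ refers to the actual training pairs. The symbol $\mathbb E^*$ refers to the pairs obtained by replacing $\nu$ with $\nu_j$, as in Definition 3.1.

### B.1. Proofs of Theorem 3.3 and Corollary 3.5

**Lemma B.1.** *Suppose the rule is calibrated, (2) holds, and $\nu_j=(1+f)\nu$ with $f$ bounded. For every bounded measurable $\varphi$,*

$$\int\varphi\,d\nu^+-\int\varphi\,d\nu_j=\mathbb E\big[R\,f(X)\,(\varphi(Y)-\varphi(X))\big]. \tag{5}$$

*Proof.* Put $D=\varphi(Y)-\varphi(X)$. By (2), $\mathbb ED=0$. By calibration, $\mathbb E^*D$ equals the left side of (5). The law of $(R,Z,X)$ under $\mathbb E^*$ has density $1+Rf(X)$ with respect to its law under $\mathbb E$. Subtracting the two expectations gives (5). □

*Proof of Theorem 3.3.* Translate the data axis so that $\nu$ has mean zero. Let $u$ be a unit top eigenvector of its covariance, and put $h(x)=\langle u,x\rangle$. For $s\in[0,1]$, the measure $\nu^{(s)}=(1+sh)\nu$ is a probability law. Kantorovich duality gives

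$$W_1(\nu^{(s)},\nu^{(s')})=w|s-s'|,\qquad w=\sup_{\operatorname{Lip}\varphi\le1}\int\varphi h\,d\nu\ \ge\ \sigma^2,$$

where the inequality follows by taking $\varphi=h$.

**One round.** Suppose $\nu_j=\nu^{(s)}$. If $q>0$, calibration forces the synthetic targets to have law $\nu_j$. Hence $|X|\le1$, and $|Y|\le1$ by (2). Since $X$ and $Y$ have the same law and $Y$ is a function of $Z$,

$$\mathbb E|X-Y|^2=2\,\mathbb E\langle Y,\,Y-G(Z)\rangle\le2\kappa_j. \tag{6}$$

Let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$, and put $D=\varphi(Y)-\varphi(X)$. Only the values of $\varphi$ on the unit ball matter, and there $|\varphi|\le1$. Lemma B.1 gives

$$\int\varphi\,d(\nu^+-\nu^{(s)})=s\,\mathbb E[(R-p)h(X)D]+sp\,\mathbb E[h(X)D].$$

We have $|h(X)|\le1$ and $\mathbb E(R-p)^2=pq$. By Cauchy–Schwarz and (6), the first expectation is at most $\sqrt{2pq\kappa_j}$ in absolute value.

For the second expectation, linearity of $h$ gives $\mathbb E[h(X)\varphi(Y)]=\mathbb E[h(G(Z))\varphi(Y)]$. Equality in law gives $\mathbb E[h(X)\varphi(X)]=\mathbb E[h(Y)\varphi(Y)]$. Therefore

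$$|\mathbb E[h(X)D]|=\big|\mathbb E[\langle u,G(Z)-Y\rangle\,\varphi(Y)]\big|\le\kappa_j.$$

Taking the supremum over $\varphi$ yields

$$W_1(\nu^+,\nu^{(s)})\le s\,r(p,\kappa_j). \tag{7}$$

**Many rounds.** Put $r=r(p,\kappa)$ and

$$s_*=\min\{1,\varepsilon/(2r)\},\qquad s_j=\min\{s_*,\,j\varepsilon/(2w)\}.$$

Let model $j$ be any model with output law $\nu^{(s_j)}$. Suppose these models form a run through round $j$. Then $\kappa_j\le\kappa$, and (7) gives

$$W_1(\nu^{(s_{j+1})},\nu_j^+)\le w(s_{j+1}-s_j)+rs_*\le\varepsilon.$$

By induction they form a run of accuracy $\varepsilon$. Its error in round $j$ is $ws_j$, which is at least the claimed bound. □

*Proof of Corollary 3.5.* We may assume $\Delta<\sigma^2/2$, so $\Delta<1$. The rule is $\Delta$-straight. Letting $j\to\infty$ in Theorem 3.3 gives $\Delta\ge\sigma^2\varepsilon/(2r(p,\Delta))$. Now use $r(p,\Delta)\le2\sqrt\Delta$ for all $p$, and $r(1,\Delta)=\Delta$. □

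### B.2. Lower Bound in Theorem 4.1

We use two facts from Section 2.2. First, $Y$ has the same mean and covariance as $X$. Second, $X-G(Z)$ is centered and uncorrelated with $Z$. These facts and the gap (4) are preserved when one affine change of coordinates is applied to $X$, $Y$ and $G(Z)$. We may thus take $m=0$ and $\Sigma=I$.

Fix a unit vector $e$, and consider the run

$$b_{j+1}=b_j^++\varepsilon e,\qquad\Sigma_{j+1}=\Sigma_j^+.$$

Let $\Delta=\sup_j\mathcal E_j$ along this run. We show, for all $p$, $\kappa$ and $\varepsilon$, that

$$\Delta\le1\quad\Longrightarrow\quad\varepsilon\le(1+2\Delta)\,r\Delta. \tag{8}$$

Put $W=Y-X$. Since the rule is linear, the conditional mean of $W$ given a real image $x$ has the form $Jx+j_0$ for a matrix $J$ and a vector $j_0$. We have $\mathbb EW=0$, and calibration gives $\mathbb E^*W=b_j^+-b_j$. Real images have mean $0$ under $\mathbb E$ and mean $b_j$ under $\mathbb E^*$. Hence

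$$b_j^+-b_j=pJb_j,\qquad pJ=\mathbb E[R\,WX^\top].$$

For unit vectors $u,v$, use subscripts for the corresponding coordinates. Then

$$u^\top(pJ)v=\mathbb E[(R-p)X_vW_u]+p\,\mathbb E[W_uX_v].$$

Given either value of $R$, the second moment of $X$ in any unit direction is at most $1+\Delta+\Delta^2\le1+2\Delta$. The two facts above and (4) therefore give

$$\begin{aligned}
\mathbb E[(R-p)^2X_v^2]&\le pq(1+2\Delta),\\
\mathbb EW_u^2=2\operatorname{Cov}(Y_u,\,Y_u-G_u(Z))&\le2\kappa(1+2\Delta),\\
|\mathbb E[W_uX_v]|=|\operatorname{Cov}(Y_u,\,G_v(Z)-Y_v)|&\le\kappa(1+2\Delta).
\end{aligned}$$

By Cauchy–Schwarz, $\|pJ\|\le(1+2\Delta)r$. Thus in every round

$$\langle e,\,b_{j+1}-b_j\rangle\ge\varepsilon-(1+2\Delta)r\Delta.$$

The sequence $b_j$ is bounded, so the right side cannot be positive. This proves (8).

Under the hypotheses of the theorem, take $c\le1$. Either $\Delta\ge\varepsilon/r$, or (8) gives $\Delta\ge(1-2\varepsilon/r)\,\varepsilon/r$. □

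### B.3. Upper Bound in Theorem 4.1 and Proof of Corollary 4.2

Consider one round of counter-scaled Reflow, and put $\eta=\mathcal E_j+\theta^2$. We assume that $\eta$ is below a sufficiently small constant. All $O(\cdot)$ terms are in operator norm, with constants depending only on $\Lambda$. We use

$$0\le\alpha\le\rho,\qquad 1-\alpha\ge1-\rho\ge\theta^2/2,\qquad p(\rho-\alpha)^2=q\theta^2.$$

**Step 1: Moments of the pairs.** Define

$$A=\Sigma_j^{1/2},\qquad\delta=b_j-m,\qquad Q=\Sigma-\Sigma_j+q\delta\delta^\top,\qquad\Xi=A^{-1}QA^{-1}.$$

Then $\Xi=O(\mathcal E_j)$. For $p<1$ we have $p\alpha+q\beta=\rho$ and $p\alpha^2+q\beta^2=1$. The formula for the covariance of a mixture gives

$$\operatorname{Cov}(\hat Z)=I+p\Xi,\qquad\Sigma_Z=I+p\alpha^2\Xi,\qquad\operatorname{Cov}(\hat Z,Z)=\rho I+p\alpha\Xi.$$

The same formulas hold for $p=1$, where $\alpha=\rho$. These three matrices commute.

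Since $X=b_j+A\hat Z$, the one-step matrix is $B=AH$, where

$$H=(\rho I+p\alpha\Xi)\Sigma_Z^{-1}=\rho I+p\alpha(1-\rho\alpha)\,\Xi\Sigma_Z^{-1}=\rho I+O((1-\alpha)\mathcal E_j).$$

We also have the identity

$$(I+p\Xi)(I+p\alpha^2\Xi)-(\rho I+p\alpha\Xi)^2=\theta^2I+p\big(\theta^2+(\rho-\alpha)^2\big)\Xi=\theta^2(I+\Xi).$$

The covariance of the residual $X-G(Z)$ is therefore

$$\Gamma=\theta^2A(I+\Xi)\Sigma_Z^{-1}A=\theta^2\big(A^2+O(\eta)\big).$$

**Step 2: The fitted flow.** Let $L_t=(1-t)I+tB$ and $\bar L_t=(1-t)I+tA$. Then $L_t=\bar L_t+O(\eta)$. Because $A$ is positive definite, both matrices have uniformly bounded inverses. Moreover,

$$\Sigma_t=L_t\Sigma_ZL_t^\top+t^2\Gamma=\bar L_t^2+O(\eta),\qquad\operatorname{Cov}(X-Z,X_t)=\dot L_t\Sigma_ZL_t^\top+t\Gamma.$$

Using $L_t-t\dot L_t=I$, we obtain

$$M_t=\dot L_tL_t^{-1}+tL_t^{-1}\Gamma\Sigma_t^{-1}.$$

Write the linear part of the time-$t$ flow as $L_tU_t$. Then $U_0=I$ and

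$$\dot U_t=tL_t^{-2}\Gamma\Sigma_t^{-1}L_tU_t=\theta^2\big(tA^2\bar L_t^{-3}+O(\eta)\big)U_t.$$

The matrix $tA^2\bar L_t^{-3}$ is the derivative of $\tfrac12t^2A^2\bar L_t^{-2}$, so its integral over $[0,1]$ is $\tfrac12I$. It follows that

$$A^+=BU_1,\qquad U_1=I+\theta^2\big(\tfrac12I+O(\eta)\big).$$

Now $B=A+O(\eta)$, $\Sigma_Z=I+O(\eta)$ and $\Sigma_X=A^2+O(\eta)$. Substituting $A^+-B=B(U_1-I)$ in (4) gives

$$\kappa_j\le\tfrac12\theta^2(1+C_0\eta) \tag{9}$$

for a constant $C_0$ depending only on $\Lambda$.

Since $\rho(1+\theta^2/2)=1+O(\theta^4)$, we also have $HU_1=I+O((1-\alpha)\eta)$. Consequently the matrix $P=\alpha A^+A^{-1}$ satisfies

$$\tilde P:=\Sigma^{-1/2}P\Sigma^{1/2}=\alpha I+O((1-\alpha)\eta). \tag{10}$$

In particular, $\|\tilde P\|\le1$ and $\tilde P-I=O(1-\alpha)$.

**Step 3: Contraction.** The pairs satisfy

$$\mathbb EX=b_j-p\delta,\qquad\mathbb EZ=-p\alpha A^{-1}\delta,\qquad\Sigma_X=\Sigma_j+pQ.$$

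The exact update has mean $b^+=T^+(0)$ and covariance $\Sigma^+=A^+(A^+)^\top$. By (3), $\Sigma^+=\Sigma_j+p(Q-PQP^\top)$, and so

$$\begin{aligned}
b^+-m&=(qI+pP)\delta,\\
\Sigma^+-\Sigma&=q(\Sigma_j-\Sigma)+pP(\Sigma_j-\Sigma)P^\top+pq\,(\delta\delta^\top-P\delta\delta^\top P^\top).
\end{aligned}$$

Normalize both identities by $\Sigma^{-1/2}$. The last term has norm $O(p(1-\alpha)\mathcal E_j^2)$. The remaining terms in each identity have total norm at most $(q+p\|\tilde P\|)\mathcal E_j$. Apply (10), add the learning error, and enlarge $C_0$ if needed:

$$\mathcal E_{j+1}\le\big(1-r_\theta(1-C_0\eta)\big)\mathcal E_j+\varepsilon,\qquad r_\theta=p(1-\alpha)=\theta\sqrt{pq}+p(1-\rho). \tag{11}$$

**Step 4: Choice of $\theta$.** Put

$$\zeta=\kappa+\varepsilon/r,\qquad\omega=1-2C_0\zeta,\qquad\theta^2=2\kappa\omega.$$

For small enough $c$, we have $\omega\ge3/4$, $\theta^2\le p$ and $r\le1$, and $2\zeta$ is small enough for Steps 1–3. Also

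$$r_\theta\ge\theta\sqrt{pq}+p\theta^2/2\ge\omega r.$$

We claim that $\mathcal E_j\le\varepsilon/(\omega^2r)$ for all $j$. This holds for $j=0$. If it holds in round $j$, then $\eta\le2\zeta$. By (9), $\kappa_j\le\kappa\omega(1+2C_0\zeta)\le\kappa$. By (11),

$$\mathcal E_{j+1}\le(1-\omega^2r)\mathcal E_j+\varepsilon\le\varepsilon/(\omega^2r).$$

The rule is therefore $\kappa$-straight, and its error is at most $(1+O(\zeta))\,\varepsilon/r$. □

*Proof of Corollary 4.2.* For fixed $p<1$, we have $r\sim\sqrt{2pq\kappa}$ as $\kappa\to0$. The function $\varepsilon/\sqrt{2pq\kappa}+\kappa$ is minimized at $\kappa=(\varepsilon^2/(8pq))^{1/3}$, where it equals $\tfrac32(pq)^{-1/3}\varepsilon^{2/3}$. For $p=1$, the function $\varepsilon/\kappa+\kappa$ has minimum $2\sqrt\varepsilon$ at $\kappa=\sqrt\varepsilon$.

Theorem 4.1 applies at these values of $\kappa$ for small $\varepsilon$, and gives the upper bounds. Conversely, every nearly optimal choice has $\kappa\to0$ and $\mathcal E^*\to0$. Then (8) gives $\mathcal E^*\ge(1-o(1))\varepsilon/r$, which yields the lower bounds. □

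### B.4. Proof of Theorem 4.3

Ranks, increasing rearrangements and Kolmogorov distances are invariant under increasing changes of the data coordinate. We may therefore assume that $F(x)=x$ on $[0,1]$. Each $F_j$ is then an increasing homeomorphism of $[0,1]$.

**Part (a).** If real images had law $\nu_j$, their noise ranks would have distribution function $v-\psi(v)$. The synthetic noise ranks have distribution function $v+\psi(v)$. The average of the two is $v$, so the rule is calibrated. Every pair has $|U-V|\le3\tau=\theta$.

Let $S$ be twice the distribution function of $V$ under the actual pairs. It is continuous and strictly increasing, with $S(0)=0$ and $S(1)=2$. It is affine on $[0,\tau]$ and on $[1-2\tau,1]$. Between these intervals,

$$S(v)=F_j^{-1}(v-\tau)+v+\tau.$$

Twice the distribution function of $X$ is $x+F_j(x)$. The exact update $F^+$ is therefore determined by

$$S(F^+(x))=x+F_j(x). \tag{12}$$

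Define

$$a=a_j=\sup_{x\in[0,1]}\frac{|F_j(x)-x|}{1+x}<1.$$

For $\gamma\in\{a,-a\}$, introduce the increasing affine functions

$$g_\gamma(x)=(1+\gamma)x+\gamma,\qquad\ell_\gamma(v)=g_\gamma^{-1}(v-\tau)+v+\tau.$$

By definition of $a$, we have $g_{-a}\le F_j\le g_a$. We claim that

$$\ell_a\le S\le\ell_{-a}\qquad\text{on }[0,1]. \tag{13}$$

On $[\tau,1-2\tau]$, this follows from $g_a^{-1}\le F_j^{-1}\le g_{-a}^{-1}$. At the endpoints $0$ and $1$, it follows from

$$\ell_\gamma(0)=-\frac{\gamma(1-\tau)}{1+\gamma},\qquad\ell_\gamma(1)=2-\frac{\gamma(2-\tau)}{1+\gamma}.$$

All three functions are affine on the two remaining intervals, so (13) holds there too.

The equation $\ell_\gamma(v)=x+g_\gamma(x)$ has the solution $v=g_\gamma(x)-\gamma\tau/(2+\gamma)$. Combining (12) and (13) gives

$$g_{-a}(x)+\frac{a\tau}{2-a}\ \le\ F^+(x)\ \le\ g_a(x)-\frac{a\tau}{2+a}.$$

Hence

$$|F^+(x)-x|\le a(1+x)-a\tau/3\le(1-\tau/6)\,a(1+x).$$

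After adding the learning error, $a_{j+1}\le(1-\tau/6)a_j+\varepsilon$. Iterate this inequality, and use $a_j\le\|F_j-F\|_\infty\le2a_j$ and $\tau=\theta/3$. This proves (a).

**Part (b).** For $0\le s\le1/2$, let $F^{(s)}(x)=x+sx(1-x)$. Its density is $1+f$ with $f(x)=s(1-2x)$, and it lies in $[1/2,3/2]$. Also $\|F^{(s)}-F^{(s')}\|_\infty=|s-s'|/4$.

Suppose $F_j=F^{(s)}$. The law of the actual pairs is at most twice the law under $\mathbb E^*$. Thus $Z$ has no atoms, and its increasing rearrangement satisfies (2).

Since $|F_j(X)-V|\le\theta$, the quantile functions of $F_j(X)$ and $V$ differ by at most $\theta$. The pair $(V,F_j(Y))$ is the increasing coupling of these two laws, so $|F_j(Y)-V|\le\theta$ almost surely. Because $F_j'\ge1/2$, we get $|X-Y|\le4\theta$.

Fix $x$ and put $D=\mathbf 1\{Y\le x\}-\mathbf 1\{X\le x\}$. This variable vanishes unless $|X-x|\le4\theta$. For a real image, that event has probability at most $8\theta$. Lemma B.1 gives

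$$|F^+(x)-F^{(s)}(x)|=|\mathbb E[Rf(X)D]|\le8\theta s.$$

If $p=1$, then $R=1$ and $\mathbb ED=0$, so we may replace $f(X)$ by $f(X)-f(x)$. This difference is at most $8\theta s$ in absolute value whenever $D\ne0$. In that case

$$|F^+(x)-F^{(s)}(x)|\le64\theta^2s.$$

Set $\bar r=8\theta$ in general, or $\bar r=64\theta^2$ when $p=1$. Define

$$s_j=\min\{1/2,\ \varepsilon/(2\bar r),\ 2j\varepsilon\},\qquad F_j=F^{(s_j)}.$$

Then

$$\|F_{j+1}-F_j^+\|_\infty\le(s_{j+1}-s_j)/4+\bar r s_j\le\varepsilon,$$

so these models form a run of accuracy $\varepsilon$. Its error in round $j$ is $s_j/4\ge\tfrac18\min\{j\varepsilon,\ \varepsilon/\bar r,\ 1\}$. □
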